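# On Completion and Loop Formulas for Hybrid MKNF Knowledge Bases: A Short Proof and Two Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid MKNF knowledge bases combine nonmonotonic rules with a first-order ontology. Kinahan, Killen, Wan and You characterized their MKNF models by completion and loop formulas. We give a short proof of this characterization directly from the definitions, for every finite ground disjunctive rule base and every ontology, under the standard name assumption. The published statement needs two corrections, since read literally it has counterexamples. An ontology must count as supporting a loop only when it entails an individual atom of the loop, and the dependency graph must record dependencies caused by equality. We also determine exactly for which ontologies and sets of atoms the literal statement holds for all rule bases, and the same proof establishes it there. Finally, we derive the characterization by nogoods, corrected in the same way.

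## 1 Introduction

Many applications need both an ontology, whose knowledge may be incomplete, and rules that draw conclusions by default. Hybrid MKNF knowledge bases (HMKNF-KBs), introduced by Motik and Rosati (2010), give the two a common semantics in which each can use the conclusions of the other. A solver must therefore rule out circular derivations that pass through both components.

In answer set programming, this is achieved by completion and loop formulas (Lin and Zhao 2004; Lee and Lifschitz 2003). Kinahan et al. (2024) carried these over to HMKNF-KBs. Their main result, Theorem 2 of their paper, states that a set of atoms is induced by an MKNF model exactly when it satisfies its completion and loop formulas. Their nogoods and solver design rest on this theorem.

Their argument is prepared by a five-part lemma on saturation and a proposition on satisfaction. It takes an arbitrary witness against minimality and selects a subgraph of the atoms that the witness loses. It treats acyclic subgraphs and loops separately, and in each case carries a support, from a rule or from the ontology, back to the witness. The converse needs an argument of its own.

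This paper gives a simpler proof. We call a set of atoms *closed* if it is saturated under the ontology and satisfies the reduct of the rules. MKNF models correspond to minimal closed sets, and the loop formula of $L$ says just that deleting $L$ does not leave a smaller closed set. If a smaller closed set exists, we choose a *maximal* one. The deleted atoms are then already strongly connected. So no subgraph is selected and no support is carried back, and the converse and the tight case need no further work. The proof consists of Lemmas 1–3 and the three paragraphs after Theorem 1, and it invokes no outside result. The extremal choice adapts an idea of Gebser et al. (2006) for logic programs; Section 6 gives further credits.

The published statement cannot be proved word for word. Read literally, it fails for the ontologies $a\vee b$ and $c\approx d$ (Examples 1 and 2). Theorem 1 amends two definitions and places no additional restriction on the knowledge base. Theorem 2 gives the exact conditions on the ontology and the atoms under which the unamended statement holds for all rule bases. Section 5 treats nogoods. Neither Theorem 2 nor Section 5 is needed for the main proof.

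## 2 Preliminaries

**Minimal Knowledge and Negation as Failure (MKNF):**
We adopt the standard name assumption (Motik and Rosati 2010). All first-order interpretations are thus Herbrand interpretations over one universe, which has countably many extra constants, and $\approx$ denotes a congruence. Entailment refers to these interpretations. An *MKNF interpretation* is a nonempty set of them.

We need the logic of Lifschitz (1991) only for Boolean combinations of formulas $\mathbf K\varphi$ and $\mathbf{not}\,\varphi$, where $\varphi$ is a first-order sentence. Their truth in an MKNF structure $(I,N,M)$ does not depend on $I$, which we omit:

- $(N,M)\models\mathbf K\varphi$ if $\varphi$ is true in every member of $N$;
- $(N,M)\models\mathbf{not}\,\varphi$ if $\varphi$ is false in some member of $M$.

An MKNF interpretation $M$ is an *MKNF model* of such a combination $F$ if $(M,M)\models F$ and no $N\supsetneq M$ has $(N,M)\models F$.

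**Hybrid MKNF Knowledge Bases:**
An HMKNF-KB $\mathcal K=(\mathcal P,\mathcal O)$ has an ontology $\mathcal O$, with first-order translation $\pi(\mathcal O)$, and a finite set $\mathcal P$ of rules. As in Kinahan et al. (2024), rules are ground. A rule $r$ is given by finite sets of atoms $head(r)$, $body^+(r)$ and $body^-(r)$, and we put $Body(r)=\bigwedge body^+(r)\wedge\neg\bigvee body^-(r)$. The MKNF models of $\mathcal K$ are those of

$$\pi(\mathcal K)=\mathbf K\pi(\mathcal O)\wedge\bigwedge_{r\in\mathcal P}\Bigg(\Big(\bigwedge_{p\in body^+(r)}\mathbf Kp\ \wedge\bigwedge_{n\in body^-(r)}\mathbf{not}\,n\Big)\supset\bigvee_{h\in head(r)}\mathbf Kh\Bigg).$$

Let $\mathbf{KA}(\mathcal K)$ be the set of atoms occurring in $\mathcal P$, and $\mathbf{KA}(\mathcal O)$ the set of those whose predicate occurs in $\pi(\mathcal O)$. A *K-interpretation* is a subset of $\mathbf{KA}(\mathcal K)$. It is also read as the propositional interpretation that makes exactly its members true.

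For $S\subseteq\mathbf{KA}(\mathcal K)$ and an MKNF interpretation $N$, put $OB_{\mathcal O,S}=\{\pi(\mathcal O)\}\cup S$ and

$$\begin{aligned}
Mod(S)&=\{I\mid I\models OB_{\mathcal O,S}\},\\
Cn(S)&=\{a\in\mathbf{KA}(\mathcal K)\mid OB_{\mathcal O,S}\models a\},\\
Kn(N)&=\{a\in\mathbf{KA}(\mathcal K)\mid I\models a\text{ for all }I\in N\}.
\end{aligned}$$

We say that $N$ *induces* $Kn(N)$. The operator $Cn$ is monotone, and $S\subseteq Cn(S)$. The set $S$ is *consistent* if $Mod(S)\neq\emptyset$, and *saturated* if in addition $Cn(S)=S$. If $S$ is saturated, then $Mod(S)$ is an MKNF interpretation that induces $S$.

Throughout, $\hat I$ denotes the K-interpretation under examination. The following notions are relative to it.

**Definition 1.** A set $J\subseteq\mathbf{KA}(\mathcal K)$ *violates* a rule $r$ if

$$body^+(r)\subseteq J,\qquad body^-(r)\cap\hat I=\emptyset,\qquad head(r)\cap J=\emptyset.$$

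It is *closed* if it is saturated and violates no rule of $\mathcal P$.

## 3 Dependency Graph

**Definition 2.** An atom $a$ *depends on* an atom $b$ if there is a consistent $S\subseteq\mathbf{KA}(\mathcal K)$, called a *witness*, with

$$a\notin S,\qquad b\in S,\qquad a\in Cn(S)\setminus Cn(S\setminus\{b\}).$$

A *dependency graph* of $\mathcal K$ is any directed graph on $\mathbf{KA}(\mathcal K)$ that has an edge from $a$ to $b$ whenever $a$ depends on $b$, and whenever $a\in head(r)$ and $b\in body^+(r)$ for some $r\in\mathcal P$.

Kinahan et al. consider only dependencies with $S\cup\{a\}\subseteq\mathbf{KA}(\mathcal O)$. Dropping this restriction is our first correction. It changes nothing when $\approx$ does not occur in $\mathcal K$ (Section 4.3).

Fix a dependency graph $G(\mathcal K)$. A *loop* is a nonempty set $L$ of atoms such that, for all $a,b\in L$, a path of positive length leads from $a$ to $b$ inside $L$. We call $\mathcal K$ *tight* if $G(\mathcal K)$ is acyclic. The key property of the graph is the following.

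**Lemma 1.** *Let $J\subseteq X\subseteq\hat I$, where $J$ and $\hat I$ are closed and $X$ is not. Then some edge leads from $\hat I\setminus X$ to $X\setminus J$.*

*Proof.* Suppose $X$ violates a rule $r$. Since $\hat I$ does not, $head(r)$ meets $\hat I\setminus X$. Since $J$ does not, $body^+(r)$ meets $X\setminus J$. This gives the edge.

Otherwise $X$ is not saturated. All subsets of $\hat I$ are consistent, so there is an $a\in Cn(X)\setminus X$. Then $a\in Cn(\hat I)=\hat I$ and $a\notin J=Cn(J)$. Add the atoms of $X\setminus J$ to $J$ one at a time until $a$ is entailed. The resulting set witnesses that $a$ depends on the last atom added. ∎

## 4 Completion and Loop Formulas

### 4.1 Completion

We use the completion of Kinahan et al. unchanged. Sets of formulas are read as conjunctions.

**Definition 3.** The *completion* is $\mathcal K_{comp}(\hat I)=\mathcal P_{rule}\wedge\mathcal O_{satr}(\hat I)\wedge\mathcal K_{sup}(\hat I)$, where

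$$\begin{aligned}
\mathcal P_{rule}&=\{Body(r)\supset\textstyle\bigvee head(r)\mid r\in\mathcal P\},\\
\mathcal O_{satr}(\hat I)&=\{a\in\mathbf{KA}(\mathcal K)\cup\{\bot\}\mid OB_{\mathcal O,\hat I}\models a\},\\
\mathcal K_{sup}(\hat I)&=\{\phi(a)\mid a\in\mathbf{KA}(\mathcal K),\ a\notin Cn(\hat I\setminus\{a\})\},
\end{aligned}$$

and the *support formula* of $a$ is

$$\phi(a)=a\supset\bigvee_{\substack{r\in\mathcal P\\ a\in head(r)}}\Big(Body(r)\wedge\bigwedge_{h\in head(r)\setminus\{a\}}\neg h\Big).$$

By definition, $\hat I\models\mathcal P_{rule}\wedge\mathcal O_{satr}(\hat I)$ says exactly that $\hat I$ is closed. The next lemma is the only place where the modal semantics is used.

**Lemma 2.** *Some MKNF model of $\mathcal K$ induces $\hat I$ if and only if $\hat I$ is closed and has no closed proper subset.*

*Proof.* Let $M$ and $N$ be MKNF interpretations, where $M$ induces $\hat I$. Then

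$$(N,M)\models\pi(\mathcal K)\iff N\subseteq Mod(Kn(N))\text{ and }Kn(N)\text{ is closed}.\tag{1}$$

Indeed, $\mathbf K\pi(\mathcal O)$ holds exactly when the inclusion does, and the inclusion makes $Kn(N)$ saturated. Moreover, $\mathbf Ka$ holds exactly when $a\in Kn(N)$, and $\mathbf{not}\,a$ exactly when $a\notin\hat I$. So the remaining conjuncts of $\pi(\mathcal K)$ say that $Kn(N)$ violates no rule.

($\Rightarrow$) Let $M$ be an MKNF model inducing $\hat I$. By (1) with $N=M$, the set $\hat I$ is closed and $M\subseteq Mod(\hat I)$. If $J\subsetneq\hat I$ were closed, then $N=Mod(J)$ would include $M$ and induce $J$. Hence $N\supsetneq M$, and $(N,M)\models\pi(\mathcal K)$ by (1), a contradiction.

($\Leftarrow$) Let $M=Mod(\hat I)$. It induces $\hat I$, and $(M,M)\models\pi(\mathcal K)$ by (1). Suppose $N\supseteq M$ and $(N,M)\models\pi(\mathcal K)$. By (1), $Kn(N)$ is a closed subset of $\hat I$. So it equals $\hat I$, and $N\subseteq Mod(\hat I)=M$. ∎

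### 4.2 Loop Formulas

**Definition 4.** For any $L\subseteq\mathbf{KA}(\mathcal K)$, let $\mathcal E(L)$ be the set of rules $r\in\mathcal P$ with $head(r)\cap L\neq\emptyset$ and $body^+(r)\cap L=\emptyset$, and let

$$\psi(L)=\bigvee L\supset\bigvee_{r\in\mathcal E(L)}\Big(Body(r)\wedge\bigwedge_{h\in head(r)\setminus L}\neg h\Big).$$

The set $L$ *needs a rule* if $L\cap Cn(\hat I\setminus L)=\emptyset$. The *loop formulas* are

$$\mathcal K_{loop}(\hat I)=\{\psi(L)\mid L\text{ is a loop that needs a rule}\}.$$

Kinahan et al. write the side condition as $OB_{\mathcal O,\hat I\setminus L}\not\models\bigvee L$. Our second correction is to read this atom by atom: no member of $L$ is entailed.

Support formulas are almost the case $L=\{a\}$. The formula $\phi(a)$ belongs to $\mathcal K_{sup}(\hat I)$ exactly when $\{a\}$ needs a rule. It differs from $\psi(\{a\})$ only by extra disjuncts, which come from rules with $a\in head(r)\cap body^+(r)$. Hence

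$$\psi(\{a\})\text{ implies }\phi(a),\text{ and the two coincide unless }\{a\}\text{ is a loop}.\tag{2}$$

**Lemma 3.** *Let $\hat I$ be closed and $L\subseteq\mathbf{KA}(\mathcal K)$. Then $\hat I\setminus L$ is a closed proper subset of $\hat I$ if and only if $L$ needs a rule and $\hat I\not\models\psi(L)$.*

*Proof.* The subset $J=\hat I\setminus L$ is proper exactly when $\hat I\models\bigvee L$. Since $J$ is consistent and $Cn(J)\subseteq\hat I$, it is saturated exactly when $L$ needs a rule. Finally, $J$ violates $r$ exactly when

$$body^+(r)\cap L=\emptyset\quad\text{and}\quad\hat I\models Body(r)\wedge\bigwedge_{h\in head(r)\setminus L}\neg h.$$

Such a rule has a head atom in $L$, because $\hat I$ does not violate it. So $J$ violates no rule exactly when the consequent of $\psi(L)$ is false in $\hat I$. ∎

We can now prove Theorem 2 of Kinahan et al. in its corrected form.

**Theorem 1.** *Let $\mathcal K$ be a ground HMKNF-KB, with any dependency graph as in Definition 2 and loop formulas as in Definition 4. A K-interpretation $\hat I$ satisfies $\mathcal K_{comp}(\hat I)\wedge\mathcal K_{loop}(\hat I)$ if and only if some MKNF model of $\mathcal K$ induces $\hat I$.*

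*Proof.* Both sides imply that $\hat I$ is closed, so assume this. By Lemma 2, we must show that $\hat I\models\mathcal K_{sup}(\hat I)\wedge\mathcal K_{loop}(\hat I)$ exactly when $\hat I$ has no closed proper subset.

Suppose it has none. By Lemma 3, $\hat I\models\psi(L)$ for every $L$ that needs a rule. This covers the loop formulas and, by (2), the support formulas.

Otherwise, let $J$ be maximal among the closed proper subsets of $\hat I$, and put $L=\hat I\setminus J$. By Lemma 3, $L$ needs a rule and $\psi(L)$ is false in $\hat I$. Take any $a\in L$, and let $R$ consist of $a$ and the atoms reachable from it inside $L$. No edge leads from $R$ to $L\setminus R$, so $\hat I\setminus R$ is closed by Lemma 1. Maximality of $J$ gives $R=L$. As $a$ was arbitrary, $L$ is a loop or a singleton. By (2), the false formula $\psi(L)$ therefore belongs to $\mathcal K_{loop}(\hat I)$ or to $\mathcal K_{sup}(\hat I)$. ∎

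The second paragraph applies to arbitrary sets $L$. The theorem thus remains true under any more generous notion of loop, such as one that admits all singletons. Since an acyclic graph has no loops, we also obtain the corrected form of Theorem 1 of Kinahan et al.

**Corollary 1.** *If a ground HMKNF-KB $\mathcal K$ is tight with respect to a graph as in Definition 2, then $\hat I\models\mathcal K_{comp}(\hat I)$ if and only if some MKNF model of $\mathcal K$ induces $\hat I$.*

### 4.3 The Published Formulation

By the *literal statement* we mean Theorem 1 with both corrections undone:

- The graph consists of the rule edges and a graph on $\mathbf{KA}(\mathcal O)$. The latter must have an edge from $a$ to $b$ whenever $a$ depends on $b$ with a witness $S$ such that $S\cup\{a\}\subseteq\mathbf{KA}(\mathcal O)$.
- A loop $L$ contributes $\psi(L)$ when $OB_{\mathcal O,\hat I\setminus L}\not\models\bigvee L$, in the sense of classical entailment.

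The following examples show that each correction is needed on its own.

**Example 1.** Let $\pi(\mathcal O)=a\vee b$, $\mathcal P=\{a\leftarrow b,\ b\leftarrow a\}$ and $\hat I=\{a,b\}$. The completion holds, since each atom supports the other through a rule. The least graph has the single loop $\{a,b\}$, and its formula is omitted because $OB_{\mathcal O,\emptyset}\models a\vee b$. So $\hat I$ satisfies all the formulas of the literal statement. However, the ontology entails neither $a$ nor $b$, so $\emptyset$ is closed. By Lemma 2, no MKNF model induces $\hat I$.

**Example 2.** Let $\pi(\mathcal O)=(c\approx d)$, let $\mathcal P$ consist of the rule $q\leftarrow p(c),p(d)$, and let $\hat I=\{p(c),p(d),q\}$. Here $\mathbf{KA}(\mathcal O)=\emptyset$, so the graph of the literal statement is acyclic. Given the ontology, each of $p(c)$ and $p(d)$ entails the other. Thus $\mathcal K_{sup}(\hat I)=\{\phi(q)\}$, and the completion holds. Again $\emptyset$ is closed, so no MKNF model induces $\hat I$.

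These are the only two kinds of obstruction. Note that saturation, dependence and $\mathbf{KA}(\mathcal O)$ are determined by $\mathcal O$ and the set $\mathbf{KA}(\mathcal K)$ alone.

**Theorem 2.** *Fix an ontology $\mathcal O$ and a finite set $\mathcal A$ of ground atoms. The literal statement holds for all ground $\mathcal K=(\mathcal P,\mathcal O)$ with $\mathbf{KA}(\mathcal K)=\mathcal A$ if and only if both of the following hold:*

*(C1) $OB_{\mathcal O,J}\not\models\bigvee(X\setminus J)$ for all saturated sets $J\subsetneq X$;*

*(C2) $a,b\in\mathbf{KA}(\mathcal O)$ whenever $a$ depends on $b$.*

*Proof.* ($\Leftarrow$) Let $S$ witness that $a$ depends on $b$, and take a minimal $S'\subseteq S$ with $a\in Cn(S')$. Then $b\in S'$, and $S'$ witnesses that $a$ depends on each of its members. By (C2), $S'\cup\{a\}\subseteq\mathbf{KA}(\mathcal O)$. So every graph allowed by the literal statement satisfies Definition 2.

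The literal loop formulas are among ours, so by Theorem 1 they hold, together with the completion, whenever an MKNF model induces $\hat I$. For the converse, the only loop formula used in the proof of Theorem 1 is $\psi(\hat I\setminus J)$, where $J\subsetneq\hat I$ are both saturated. By (C1), the literal statement retains it.

($\Rightarrow$) Suppose one of the conditions fails. We construct $\mathcal P$ and closed sets $J\subsetneq\hat I$, so that no MKNF model induces $\hat I$. In both cases $\mathcal P$ contains $x\leftarrow x$ for all $x\in\mathcal A$, which serves only to make $\mathbf{KA}(\mathcal K)=\mathcal A$. If the literal statement held, one of its support or loop formulas would be false in $\hat I$. By (2) and Lemma 3, there would be a loop or singleton $L$ such that

$$\hat I\setminus L\text{ is a closed proper subset of }\hat I\quad\text{and}\quad OB_{\mathcal O,\hat I\setminus L}\not\models\textstyle\bigvee L.\tag{3}$$

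If (C1) fails for $J\subsetneq X$, put $\hat I=X$. Add the atoms of $J$ as facts, and add $u\leftarrow v$ for all $u,v\in X\setminus J$. The closed subsets of $\hat I$ are exactly $J$ and $\hat I$. Hence $\hat I\setminus L=J$ and $L\supseteq X\setminus J$, which contradicts the second part of (3).

If (C2) fails for $a,b$ with witness $S$, put $\hat I=Cn(S)$ and $J=Cn(S\setminus\{b\})$. Add the atoms of $S\setminus\{b\}$ as facts, and add $b\leftarrow a$. Both sets are closed, and $a\in\hat I\setminus J$. A closed subset of $\hat I$ that contains $a$ or $b$ includes $S$, and so equals $\hat I$. By (3), the distinct atoms $a$ and $b$ both lie in $L$, which must then be a loop. But one of them is outside $\mathbf{KA}(\mathcal O)$. Apart from its edge to itself, that atom is incident only with the edge from $b$ to $a$, so it shares no loop with another atom. This is a contradiction. ∎

Condition (C1) holds, in particular, if $OB_{\mathcal O,S}$ never entails a nonempty disjunction of atoms without entailing one of them. Condition (C2) holds in the absence of equality, as the next lemma shows. Put $V=\mathbf{KA}(\mathcal O)$ if $\approx$ does not occur in $\mathcal K$, and $V=\mathbf{KA}(\mathcal K)$ otherwise.

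**Lemma 4.** *For every $S\subseteq\mathbf{KA}(\mathcal K)$, (i) $Cn(S)=S\cup Cn(S\cap V)$, and (ii) $Cn(S)\subseteq S\cup V$ if $S$ is consistent.*

*Proof.* Both claims are trivial if $V=\mathbf{KA}(\mathcal K)$, so assume that $\approx$ does not occur. Given $I\in Mod(S\cap V)$, define $I'$ as follows. Keep the predicates of $\pi(\mathcal O)$, interpret $\approx$ as identity, and make an atom of any other predicate true exactly when it lies in $S$. Then $I'\in Mod(S)$. An atom of $Cn(S)\setminus S$ is thus true in $I'$, so it lies in $V$ and is true in $I$. As $I$ was arbitrary, (i) follows. If $S$ is consistent, such an $I$ exists, which gives (ii). ∎

If $a$ depends on $b$, then $a\in V$ by (ii) and $b\in V$ by (i). Without equality, therefore, (C2) holds and Theorem 1 applies to the published graph as it stands.

## 5 Nogoods

Kinahan et al. also express their formulas as nogoods, which are forbidden sets of literals $\mathbf Tv$ and $\mathbf Fv$. We recall their construction with the corresponding corrections: $V$ replaces $\mathbf{KA}(\mathcal O)$, and the side condition on loops is read atom by atom. We also use $\mathcal E(L)$ for the external supports, whose printed definition interchanges $=$ and $\neq$. Write $\mathbf TS=\{\mathbf Ts\mid s\in S\}$, define $\mathbf FS$ likewise, and let $\overline\sigma$ be the complement of a literal $\sigma$.

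**Induced Assignment:**
The variables, and their values in the total assignment $A^{\hat I}$, are as follows.

- An atom of $\mathbf{KA}(\mathcal K)$ is true exactly when it lies in $\hat I$, and $\bot$ is false.
- The sets $\beta(r)=\mathbf T\,body^+(r)\cup\mathbf F\,body^-(r)$ and, for $p\in head(r)$, $\beta_{\mathcal P}(r,p)=\{\mathbf T\beta(r)\}\cup\mathbf F(head(r)\setminus\{p\})$ serve as variables. Each is true exactly when all its literals hold.
- For $p\in V\cup\{\bot\}$, the variable $\beta_{\mathcal O}(p)$ is true exactly when $OB_{\mathcal O,\hat I\setminus\{p\}}\models p$.

**Definition 5.** The *nogoods* of $\mathcal K$ are $\{\mathbf T\bot\}$ and the following sets, where $r\in\mathcal P$ and $S\subseteq V$.

- *Conjunction:* $\{\mathbf F\beta\}\cup\beta$ and $\{\mathbf T\beta,\overline\sigma\}$ for $\sigma\in\beta$, where $\beta$ is any $\beta(r)$ or $\beta_{\mathcal P}(r,p)$.
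- *Positive entailment:* $\{\mathbf F\beta_{\mathcal O}(p)\}\cup\mathbf TS$, for $p\in V\cup\{\bot\}$ with $OB_{\mathcal O,S\setminus\{p\}}\models p$.
- *Negative entailment:* $\{\mathbf T\beta_{\mathcal O}(p)\}\cup\mathbf FS$, for $p\in V$ with $p\notin Cn(V\setminus(S\cup\{p\}))$.
- *Rule:* $\{\mathbf T\beta(r)\}\cup\mathbf F\,head(r)$.
- *Saturation:* $\{\mathbf Fp,\mathbf T\beta_{\mathcal O}(p)\}$, for $p\in V\cup\{\bot\}$.
- *Support:* $\{\mathbf Tp\}\cup\{\mathbf F\beta_{\mathcal P}(r,p)\mid r\in\mathcal P,\ p\in head(r)\}$ for $p\in\mathbf{KA}(\mathcal K)$, with $\mathbf F\beta_{\mathcal O}(p)$ added if $p\in V$.
- *Loop:* $\{\mathbf Tp\}\cup\{\sigma_r\mid r\in\mathcal E(L)\}\cup\mathbf FS$, where $L$ is a loop, $p\in L$, each $\sigma_r\in\{\mathbf F\beta(r)\}\cup\mathbf T(head(r)\setminus L)$, $S\cap L=\emptyset$, and $L\cap Cn(V\setminus(S\cup L))=\emptyset$.

A nogood *occurs* if it is a subset of $A^{\hat I}$, and $A^{\hat I}$ is a *solution* if none occurs.

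**Theorem 3.** *For a ground HMKNF-KB $\mathcal K$, the assignment $A^{\hat I}$ is a solution to the nogoods of Definition 5 if and only if $\hat I\models\mathcal K_{comp}(\hat I)\wedge\mathcal K_{loop}(\hat I)$, and hence if and only if some MKNF model of $\mathcal K$ induces $\hat I$.*

*Proof.* By construction, neither $\{\mathbf T\bot\}$ nor a conjunction nogood occurs. By monotonicity of entailment, no positive entailment nogood occurs. Nor does a negative one: if $S\cap\hat I=\emptyset$, then $(\hat I\setminus\{p\})\cap V\subseteq V\setminus(S\cup\{p\})$, so $\beta_{\mathcal O}(p)$ is false by Lemma 4(i).

A rule nogood occurs exactly when $\hat I\not\models\mathcal P_{rule}$. By Lemma 4(ii), a saturation nogood occurs exactly when $\hat I$ is not saturated. We may therefore assume that $\hat I$ is closed. Then $\{p\}$ needs a rule for every $p\notin V$, again by Lemma 4(ii). So the support nogood of any $p$ occurs exactly when $\phi(p)$ belongs to $\mathcal K_{sup}(\hat I)$ and is false in $\hat I$.

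For a loop $L$, the literals $\mathbf Tp$ and $\sigma_r$ can be chosen in $A^{\hat I}$ exactly when $\hat I\not\models\psi(L)$. A suitable $S$ disjoint from $\hat I$ exists exactly when the largest candidate, $V\setminus(\hat I\cup L)$, is suitable. This means that $L\cap Cn((\hat I\setminus L)\cap V)=\emptyset$, which by Lemma 4(i) says that $L$ needs a rule. So a loop nogood occurs exactly when $\hat I\not\models\mathcal K_{loop}(\hat I)$. The last claim follows from Theorem 1. ∎

## 6 Related and Future Work

The characterization, the ontology dependency graph and the nogoods are due to Kinahan et al. (2024), who build on Lee and Lifschitz (2003) and Gebser et al. (2012). Our comparison with their proof refers to the statements and proof sketch in their article; we have not examined the detailed proofs in its separate appendix.

The ideas in our proof have precedents. Lemma 2 is, in substance, the representation of MKNF models by sets of modal atoms from Motik and Rosati (2010). Saturation is used in a similar way by Killen and You (2022). Lemma 3 is a hybrid form of the link between unfounded sets and smaller models of the reduct (Leone et al. 1997). Lee (2005) applied loop formulas to arbitrary sets and viewed completion as the case of singletons. Closest to our final step is the work of Gebser et al. (2006), who describe the loops of a logic program by rules crossing every cut, and show that minimal nonempty unfounded sets are elementary, and hence strongly connected. Lemma 1 extends the cut argument to ontologies, using only the monotonicity of entailment.

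Unfounded sets for HMKNF-KBs were studied by Ji et al. (2017) and Killen and You (2021), and loop formulas for dl-programs by Wang et al. (2010).

Our proof shows that every closed candidate not induced by a model is refuted by the formula of a minimal nonempty set whose deletion leaves a closed set. It gives no efficient method for finding such a set. Identifying ontology languages and classes of rules that admit one would be a useful next step for solver design.

## 7 Conclusion

For ground HMKNF-KBs, the characterization of MKNF models by completion and loop formulas follows from one extremal choice: a maximal closed proper subset of a closed candidate has a strongly connected complement in it. The result holds for all ontologies once ontology support is tested atom by atom and dependencies caused by equality are recorded. Without these corrections, it holds for all rule bases over a given set of atoms exactly under (C1) and (C2).
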